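# Discord Is Easier Than Consensus: Choice Set Optimization with Noisy Utilities

Claude

*Autonomous unpublished manuscript*

## Abstract

Adding alternatives to a choice set can make a group agree, disagree, or favor a target item. Tomlinson and Benson (2020) proved that all three objectives are NP-hard to optimize, even for two individuals. Their reductions rely on exactly tuned parameters, whereas real parameters are estimated from data. We ask which problems stay hard when the parameters receive independent Gaussian noise. The answer separates agreement from disagreement. For a fixed number of individuals, disagreement and promotion can be optimized exactly in smoothed polynomial time under multinomial logit, nested logit with a bounded number of nests, and a restricted context-dependent model. In all three models, exact agreement remains as hard as approximating worst-case lattice problems. Our algorithm maximizes any monotone function of a fixed number of multiplicatively perturbed sums, however widely the summands vary in scale, and works even when exponentially many solutions are Pareto optimal.

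## 1 Noisy utilities and the difficulty of influence

Whoever controls the available options has some influence over what a group prefers. Tomlinson and Benson (2020) formalized this influence as three optimization problems: AGREEMENT, DISAGREEMENT, and PROMOTION. In their analysis, the first two behave alike. They are hard under the same models, become easy under the same restriction, and share an approximation algorithm. The authors also take some reassurance from hardness, since it suggests that optimal manipulation is out of an adversary's reach.

However, the hard instances are delicate. In the reduction for DISAGREEMENT, two individuals assign exactly the same utility to every alternative, which fitted models are unlikely to do. This raises a natural question: *does the hardness survive a little noise in the utilities, and does it survive equally for the three objectives?*

Here, we show that noise makes DISAGREEMENT and PROMOTION tractable and leaves AGREEMENT hard (Table 1). Disagreement is a maximum of monotone functions of a few sums, so an optimal intervention pushes each sum in a definite direction. Encoding SUBSET SUM then takes two opposing sums with matching coefficients, and noise destroys the match. Agreement can ask for an equation to hold, and an equation with random coefficients is still hard to solve.

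| Model | PROMOTION | DISAGREEMENT | AGREEMENT |
|---|---|---|---|
| MNL | trivial | polynomial | lattice-hard |
| NL | polynomial | polynomial | lattice-hard, even with all means zero |
| Restricted CDM | polynomial | polynomial | lattice-hard |

*Table 1. Smoothed complexity of exact optimization (Theorems 1 and 4). The algorithms take the number of individuals as fixed, along with the number of nests for NL and the size of the base choice set for CDM. Every nontrivial entry is NP-hard in the worst case.*

We also find a restriction under which consensus is easy. If the mean utilities of an MNL model are at most logarithmic in magnitude, then Tomlinson and Benson's approximation algorithm finds the exact optimum with high probability (Theorem 2). A single shared nest is enough to make such instances hard again.

### 1.1 Related work

The closest work is that of Tomlinson and Benson (2020), who give worst-case hardness results, additive approximation schemes, and an exact MNL method without a polynomial runtime guarantee. We know of no earlier analysis of their problems on perturbed instances.

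Smoothed analysis is due to Spielman and Teng (2004). Beier and Vöcking (2006) turned pseudopolynomial algorithms into smoothed polynomial ones for linear binary optimization, by extending the isolation lemma (Mulmuley et al., 1987). We borrow their strategy of increasing precision until optimality is certified. For several linear objectives, the expected number of Pareto optima is polynomial (Röglin & Teng, 2009; Moitra & O'Donnell, 2012), even when zero coefficients are preserved (Brunsch & Röglin, 2015).

Those Pareto bounds assume bounded densities on a common bounded interval. Together with our decomposition in Section 5.1, they would handle utilities of logarithmic magnitude. But noise on utilities perturbs exp-utilities *multiplicatively*, and then the Pareto set can be exponential. For example, give the $i$th of $m$ alternatives mean utility $im$ for each of two individuals. With high probability, both individuals order all subsets identically by total exp-utility. All $2^m$ subsets are then Pareto optimal for raising one total and lowering the other. Theorem 3 handles arbitrary scales through a new isolation argument.

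Finally, random subset sum and number partitioning problems are known to be lattice-hard (Regev, 2004; Vafa & Vaikuntanathan, 2025). The last step of our reduction adapts this connection to our distributions, treating carries as small errors as in Lyubashevsky et al. (2010). Our contribution there is to show that optimal agreement solves such a problem even after the choice model is perturbed.

## 2 Background and preliminaries

There is a set $A$ of $n$ individuals, a choice set $C$ of $k$ items, and a set $\overline C$ of $m$ further alternatives. For $Z\subseteq\overline C$, let $P_a(x\mid Z)$ be the probability that $a$ chooses $x$ from $C\cup Z$.

**Multinomial logit (MNL).** Individual $a$ chooses $x$ with probability proportional to its *exp-utility* $e^{u_a(x)}$.

**Context-dependent random utility model (CDM).** In this model (Seshadri et al., 2019), each other available item $y$ adds a *pull* $p_a(y,x)$ to $u_a(x)$ before the MNL rule is applied. A CDM is *restricted* if the items of $\overline C$ exert no pulls on one another. Tomlinson and Benson's approximation guarantees use the same restriction.

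**Nested logit (NL).** We use Tomlinson and Benson's tree-based version. Each individual has a tree whose leaves are items and whose non-root nodes have utilities. Internal nodes are called *nests*. The individual descends from the root, applying the MNL rule to the children whose subtrees contain an available item. MNL is the case in which the root is the only internal node.

We will use two published results.

**Random subset sums** (Lueker, 1998; see da Cunha et al., 2023, Theorem 1). There is an absolute constant $K$ with the following property. Take $\varepsilon\in(0,1/3)$ and at least $K\log(1/\varepsilon)$ independent uniform numbers in $[-1,1]$. With probability at least $1-\varepsilon$, every point of $[-1,1]$ is within $\varepsilon$ of a subset sum.

**Lattice problems** (Gentry et al., 2008, Proposition 5.7, building on Ajtai, 1996, and Micciancio & Regev, 2007). Let $N$ and $\beta$ be polynomially bounded in $r$, and let $q\ge\beta\cdot\omega(\sqrt{r\log r})$ be prime. The *short integer solution* problem (SIS) asks, given a uniform $H\in\mathbb Z_q^{r\times N}$, for a nonzero integer vector $e$ with $He\equiv0\pmod q$ and $\|e\|_2\le\beta$. Solving SIS in polynomial time with non-negligible probability gives a randomized polynomial-time $\beta\cdot\tilde O(\sqrt r)$-approximation to the shortest independent vectors problem (SIVP) on every $r$-dimensional lattice. The hardness of SIVP with polynomial factors is a standard cryptographic assumption.

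## 3 Smoothed choice set optimization problems

**Objectives.** AGREEMENT minimizes, and DISAGREEMENT maximizes,
$$D(Z)=\sum_{\{a,b\}\subseteq A}\ \sum_{x\in C}\big|P_a(x\mid Z)-P_b(x\mid Z)\big|$$
over $Z\subseteq\overline C$. Given $x^*\in C$, PROMOTION maximizes the number of individuals for whom $P_a(x^*\mid Z)>P_a(x\mid Z)$ for all other $x\in C$.

**Noise.** An adversary chooses the trees, if any, and a *mean* for every utility and pull. Each of these parameters then receives independent $\mathcal N(0,\sigma^2)$ noise, where $0<\sigma\le1$. In a restricted CDM, the absent pulls remain absent. The task is to solve the perturbed instance.

**Definition 1.** An algorithm runs in *smoothed polynomial time* if it never returns a suboptimal set and, for all means and all $\delta\in(0,1/2)$, it halts within $\mathrm{poly}(m,k,1/\sigma,1/\delta)$ steps with probability at least $1-\delta$. For CDM, the polynomial may also depend on the largest absolute mean of a pull. It may not depend on the mean utilities.

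Our algorithms count real arithmetic, comparisons, exponentials, and logarithms as single steps. The hardness reduction works in this model, and also for Turing machines that read digits of the parameters on demand.

## 4 Hardness results

We first show that optimal AGREEMENT solutions solve a random subset sum problem to very high precision. We then use this precision to solve SIS. It suffices to take $\sigma=1$, because an adversary facing less noise can put the missing noise into the means. Below, "w.h.p." means with probability $1-o(1)$.

### 4.1 Optimal agreement solves an equation

**Lemma 1.** *Let $c_1,\dots,c_N$ be i.i.d. with a fixed density that is continuous and positive on $(0,\infty)$. W.h.p., every $T\in[N^{2/3},N/\log N]$ is within $2^{-\sqrt N}$ of a subset sum. If the density is also positive on $(-\infty,0)$, this holds for every $|T|\le N/\log N$.*

*Proof.* Pair up the first half of the numbers. For a pair $(c,c')$, the density of $(c,c'-c)$ is bounded below on $[2,3]\times[-1,1]$. We can therefore generate the pairs so that each, independently with constant probability, is drawn from the uniform distribution on this rectangle.

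Take $\Theta(\sqrt N)$ such pairs, enough to apply Lueker's theorem to their differences with $\varepsilon=2^{-\sqrt N}$. Let $S=O(\sqrt N)$ be the sum of their first members. W.h.p., choosing one number from each pair approximates any point of $[S-1,S+1]$ to within $\varepsilon$.

W.h.p., the second half contains $\Omega(N)$ numbers in $[1/2,1]$. In the second case it also contains $\Omega(N)$ numbers in $[-1,-1/2]$. Some sum of these numbers is within $1$ of $T-S$. ∎

Our hard instances have $A=\{a,b\}$ and $C=\{x,y\}$. All means not listed are zero.

- **NL.** Both individuals use the same tree. The root's children are $y$ and a nest $v$, and $v$ contains $x$ and all alternatives.
- **MNL.** For $z\in\overline C$, the mean of $u_a(z)$ is $-m$. The mean of $u_b(x)$ is $\frac34\ln m$.
- **Restricted CDM.** For $z\in\overline C$, the means of $u_a(z)$ and $u_b(z)$ are $-m^2$.

Call a parameter a *base parameter* if it involves no alternative. There are only constantly many. We condition on their noise and let $m\to\infty$, allowing implicit constants to depend on that noise. By dominated convergence, conclusions that hold w.h.p. under this conditioning also hold w.h.p. without it.

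**Lemma 2.** *In each instance there are numbers $c_z$, and an almost surely nonzero target $T$ determined by the base parameters, such that w.h.p. every optimal AGREEMENT solution satisfies*
$$|\Delta(Z)|\le2^{-m^{1/4}},\qquad\text{where }\Delta(Z)=\sum_{z\in Z}c_z-T.\tag{1}$$
*Each $c_z$ depends only on the base parameters and the parameters of $z$. It is an increasing function of one designated parameter of $z$. Given all other parameters, its density is unimodal and $O(1)$.*

*Proof.* We treat the three models in turn. In each case, the density claim holds because $c_z$ is a scaled and shifted normal or lognormal variable, with a scale that does not depend on the other parameters of $z$.

*NL.* Let $\rho_a,\rho_b$ be the probabilities of entering $v$, which do not depend on $Z$. Designate $u_a(z)$, and set
$$c_z=\frac{e^{u_a(z)-u_a(x)}}{\rho_a}-\frac{e^{u_b(z)-u_b(x)}}{\rho_b},\qquad T=\frac1{\rho_b}-\frac1{\rho_a}.$$
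Then $\Delta(Z)=1/P_a(x\mid Z)-1/P_b(x\mid Z)$, so
$$D(Z)=|\rho_a-\rho_b|+P_a(x\mid Z)\,P_b(x\mid Z)\,|\Delta(Z)|.$$
W.h.p., the total exp-utility is $O(m)$, so the product of probabilities lies in $[m^{-3},1]$ for every $Z$. The $c_z$ are i.i.d. with a continuous, everywhere positive density. By Lemma 1, every optimal $Z$ has $|\Delta(Z)|\le m^32^{-\sqrt m}$.

*MNL.* Let $\alpha=P_a(x\mid\emptyset)$, $X=e^{u_b(x)}$, and $Y=e^{u_b(y)}$. Designate $u_b(z)$, and set
$$c_z=e^{u_b(z)},\qquad T=X/\alpha-X-Y=\Theta(m^{3/4}).$$
The total exp-utility of $C\cup Z$ for $b$ is $W=X/\alpha+\Delta(Z)$. W.h.p., no $Z$ changes $a$'s probabilities on $C$ by more than $e^{-m/2}$ in total. For large $m$, we also have $Y/W\le Y/X<1-\alpha$. Thus, up to an error of $e^{-m/2}$,
$$D(Z)=\Big|\alpha-\frac XW\Big|+1-\alpha-\frac YW=\Big(1-\alpha-\frac{\alpha Y}X\Big)+\frac\alpha W\Big(|\Delta(Z)|+\frac YX\Delta(Z)\Big).$$
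W.h.p., $2\le W=O(m)$ for all $Z$, so the last term lies between $|\Delta(Z)|/m^2$ and $|\Delta(Z)|$. By Lemma 1, every optimal $Z$ has $|\Delta(Z)|\le m^2(2^{-\sqrt m}+2e^{-m/2})$.

*CDM.* Write the log-odds of $x$ against $y$ as $S(Z)+\Delta(Z)$ for $a$ and $S(Z)-\Delta(Z)$ for $b$. Adding $z$ increases $S$ and $\Delta$ by independent standard normal variables, which we call $g_z$ and $c_z$. Designate $p_a(z,x)$ and set $T=-\Delta(\emptyset)$.

W.h.p., all noise terms are at most $\ln m$ in magnitude, so an alternative is chosen with probability at most $e^{-m^2/2}$ under any $Z$. Hence
$$D(Z)=\frac{2\sinh|\Delta(Z)|}{\cosh S(Z)+\cosh\Delta(Z)}+O(e^{-m^2/2}).$$

Let $Z_0$ maximize $|S|$, and let $S_0=|S(Z_0)|$. The set $Z_0$ is independent of the $c_z$, so w.h.p. $|\Delta(Z_0)|\le m^{0.55}$ and $S_0=O(m)$. Consider the $\lceil m^{0.6}\rceil$ alternatives with smallest $|g_z|$. W.h.p., each has $|g_z|\le m^{-0.35}$. Toggling their membership in $Z_0$ changes $\Delta$ by independent standard normal amounts. Lemma 1 therefore gives a set $Z_1$ with $|\Delta(Z_1)|\le2^{-m^{0.3}}$ and $|S(Z_1)|\ge S_0-2m^{1/4}$. Consequently,
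$$D(Z_1)=O\big(2^{-m^{0.3}}e^{2m^{1/4}}e^{-S_0}\big).$$
The fraction in our formula for $D$ increases with $|\Delta|$. Thus any $Z$ violating (1) has $D(Z)=\Omega(2^{-m^{1/4}}e^{-S_0})$ and is worse than $Z_1$. ∎

### 4.2 AGREEMENT

**Theorem 1.** *Consider any of the three instances above. If a randomized polynomial-time algorithm solves AGREEMENT exactly with probability at least a constant $p>0$ for all large $m$, then SIVP can be approximated within a polynomial factor in randomized polynomial time. In particular, this holds for NL with two individuals, two items in $C$, a shared tree, and i.i.d. standard normal utilities.*

*Proof.* By reduction from SIS. Let $m=r^5$, $\beta=m^2$, and $N=r+2m$, and let $q\in[m^3,2m^3]$ be prime. Write the input as $H=[H_0\mid H_1]$ with $H_0$ square. W.h.p., $H_0$ is invertible, in which case $H'=H_0^{-1}H_1$ is uniform. Read column $i$ of $H'$ as the base-$q$ digits of an integer $\nu_i\in[0,q^r)$. Draw independent uniform $\zeta_i\in[0,1)$ and set $\xi_i=(\nu_i+\zeta_i)/q^r$. The $\xi_i$ are independent and uniform on $[0,1)$.

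Sample two AGREEMENT instances with the same base parameters and independent alternatives, indexed by $1,\dots,m$ and $m+1,\dots,2m$. Adjust each designated parameter so that $c_i$ becomes
$$(\lfloor m^2c_i\rfloor+\xi_i)/m^2,$$
aborting if this value is unattainable. The adjustment averages the conditional density of $c_i$ over intervals of length $m^{-2}$. That density is unimodal and bounded, so it moves by $O(m^{-2})$ in total variation. The adjusted pair of instances is therefore within $o(1)$ of the original pair in distribution.

Run the algorithm on both instances. On the original pair, the runs are independent given the base parameters, so both succeed with probability at least $p^2$ by Jensen's inequality. Hence, with probability at least $p^2-o(1)$, we obtain sets $Z,Z'$ satisfying (1). They are nonempty because $|T|>2^{-m^{1/4}}$ w.h.p.

The vector $e=(\mathbf 1_Z,-\mathbf 1_{Z'})$ is thus nonzero, and $|\sum_ie_ic_i|\le2^{1-m^{1/4}}$. Multiply this inequality by $m^2q^r=2^{O(r\log r)}$. Since $m^{1/4}=r^{5/4}$, for large $r$ we get
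$$\sum_ie_i\nu_i\equiv\gamma\pmod{q^r}\quad\text{for an integer }\gamma\text{ with }|\gamma|\le2m+1.$$

Let $h_0,\dots,h_{r-1}$ be the entries of $H'e$, computed over the integers. Then $|h_l|\le2m(q-1)$ and $\sum_lh_lq^l=\sum_ie_i\nu_i$. Reducing modulo $q^{l+1}$ shows that
$$e'_l=q^{-l}\Big(\gamma-\sum_{j<l}h_jq^j\Big)$$
is an integer congruent to $h_l$ modulo $q$. Moreover, $|e'_l|\le2m+1$. So $H'e\equiv e'\pmod q$, and $(-e',e)$ is a nonzero vector in the kernel of $H$ modulo $q$ with norm at most $m^2$. This solves SIS. ∎

### 4.3 A restriction on MNL that makes AGREEMENT easier

The NL instance has no extreme utilities, but in the MNL instance one individual all but ignores the alternatives. We now show that some such extreme is necessary. If $k=1$, then $D(\emptyset)=0$, so we assume $k\ge2$.

**Theorem 2.** *Fix $n\ge2$, and consider a smoothed MNL model with means in $[-U,U]$. There is an $\varepsilon$ with $1/\varepsilon=\mathrm{poly}(m,k,e^U,1/\sigma,1/\delta)$ such that, with probability at least $1-\delta$, every $\varepsilon$-additive approximation to AGREEMENT is optimal.*

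For fixed $n$, Tomlinson and Benson's Algorithm 1 finds such an approximation in time polynomial in $m$, $k$, $1/\varepsilon$, and the range of the utilities.

*Proof.* Write "poly" for a polynomial in the listed parameters, and let $e_{ax}=e^{u_a(x)}$. Fix individuals $a\ne b$ and items $x\ne y$ in $C$. By Gaussian tail and density bounds, there is an $M=\mathrm{poly}$ such that, with probability at least $1-\delta/2$, all exp-utilities lie in $[1/M,M]$ and
$$|e_{ax}e_{by}-e_{ay}e_{bx}|\ge1/M.$$
We bound the probability that this event occurs but the conclusion fails.

Let $W(Z)\in\mathbb R^n$ list the individuals' total exp-utilities on $C\cup Z$. Then $D(Z)=\Psi(W(Z))$, where
$$\Psi(W)=\sum_{\{i,j\}\subseteq A}\ \sum_{c\in C}\Big|\frac{e_{ic}}{W_i}-\frac{e_{jc}}{W_j}\Big|.$$
On $[1/(2M),2(k+m)M]^n$, the function $\Psi$ is $L$-Lipschitz in the maximum norm for some $L=\mathrm{poly}$. It is also at least some $\gamma=1/\mathrm{poly}$. Indeed, the vectors $(e_{ax},e_{ay})/W_a$ and $(e_{bx},e_{by})/W_b$ have entries at most poly and determinant at least $1/\mathrm{poly}$ in magnitude, so they are $1/\mathrm{poly}$ apart.

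Since $\Psi(tW)=\Psi(W)/t$, moving from $W$ in direction $W$ decreases $\Psi$ at rate at least $\gamma$. By the Lipschitz bound, any direction $W_0$ within $\gamma/(2L)$ of $W$ decreases it at rate at least $\gamma/2$.

Fix an alternative $z$ and condition on everything except its exp-utility vector $v\in\mathbb R^n$. This determines $D_0=\min_{Z\not\ni z}D(Z)$. Cut $[1/M,M]^n$ into poly many boxes of side at most $\gamma/(4L)$. Likewise, divide the sets $Z\not\ni z$ into poly many classes within which $W(Z)$ varies by at most $\gamma/(4L)$.

For one box and one class, all points $W(Z)+v$ are within $\gamma/(2L)$ of any one of them, say $W_0$. Thus
$$v\mapsto\min_{Z\text{ in the class}}\Psi(W(Z)+v)$$
decreases at rate at least $\gamma/2$ in direction $W_0$ throughout the box. On each line in this direction, it is within $\varepsilon$ of $D_0$ only on a segment of length at most $4\varepsilon\|W_0\|_2/\gamma$. The density of $v$ on the box is at most $(M/\sigma)^n$, so this has probability at most $\varepsilon\cdot\mathrm{poly}$.

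Sum over boxes, classes, and alternatives, and choose $\varepsilon$ to make the total at most $\delta/2$. Then, for every $z$, the best values with and without $z$ differ by more than $\varepsilon$. Every set other than the optimum is therefore worse by more than $\varepsilon$. ∎

## 5 Exact algorithms

We now turn to the other two objectives. We first solve a general monotone problem and then reduce DISAGREEMENT and PROMOTION to it.

Fix $d$. Each $z\in\overline C$ has a vector $w_z=(w_{1z},\dots,w_{dz})$, and we write $s(Z)=\sum_{z\in Z}w_z$. The goal is to maximize $F(s(Z))$, where $F:\mathbb R^d\to\mathbb R$ is a fixed Borel function that is nondecreasing in every coordinate. We do not assume continuity.

**Definition 2.** For $\phi\ge1$, a random variable $w$ is *$\phi$-spread* if

1. it has a density whose value at $t$ is at most $\phi/|t|$, and
2. for every $\delta\in(0,1/2)$, some fixed collection of at most $\phi\log_2(1/\delta)$ ranges $[2^i,2^{i+1})$, $i\in\mathbb Z$, contains $|w|$ with probability at least $1-\delta$.

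If $u\sim\mathcal N(\mu,\sigma^2)$, then $\pm e^u$ is $O(1/\sigma)$-spread for every $\mu$. The variable $\pm u$ is $O(1+|\mu|/\sigma)$-spread; here condition 2 uses $\Pr(|u|\le\sigma\delta/2)\le\delta/2$ and the Gaussian tail bound.

We assume that the $w_{jz}$ are independent and that each is either $\phi$-spread or identically zero. Alternatives with $w_z\equiv0$ are dropped. To break ties, we compare vectors by $G(s)=(F(s),s_1+\dots+s_d)$ in lexicographic order. This makes $G$ strictly increasing in every coordinate.

> **Algorithm 1.** Exact maximization of $F(s(Z))$.
>
> For each tuple of *anchors* $(y_1,\dots,y_d)\in\overline C^{\,d}$:
>
> 1. Set $I\gets\{y_1,\dots,y_d\}$ and $R\gets\{z\notin I:|w_{jz}|\le|w_{jy_j}|\text{ for all }j\}$. Set $B\gets I$ and $\eta\gets1/2$.
> 2. If $R=\emptyset$, record $I$ and go to the next tuple. Otherwise set $\theta_j\gets\max_{z\in R}|w_{jz}|$ for each $j$.
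> 3. For each $z\in R$ and $i\in\{0,1\}$, compute an $\eta\theta$-net $L_{z,i}$ of the family $\{Z:I\subseteq Z\subseteq I\cup R,\ \mathbf 1[z\in Z]=i\}$.
> 4. Replace $B$ by the best set under $G$ among $B$ and these nets.
> 5. If some $(z,i)$ has $G(s(Y)+\eta\theta)<G(s(B))$ for all $Y\in L_{z,i}$, remove $z$ from $R$, and add it to $I$ if $i=0$. If there is no such pair, halve $\eta$. Go to step 2.
>
> Return the best of $\emptyset$ and the recorded sets.

An *$\eta\theta$-net* of a family is a subfamily that contains, for each member $Z$, a set $Y$ with $|s_j(Y)-s_j(Z)|\le\eta\theta_j$ for all $j$. The usual trimmed dynamic program computes one (Ibarra & Kim, 1975). We process the undecided alternatives one at a time and keep one set per cell of a grid with sides $\eta\theta_j/m$, ignoring coordinates with $\theta_j=0$. Each step adds at most one cell width of error, and at most $O(m^2/\eta)^d$ cells are reached.

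Intuitively, the algorithm measures each coordinate relative to its largest undecided coefficient. The nets thus become more accurate as decisions are made, without growing. The difficulty is that different alternatives may be largest in different coordinates, and we cannot tell which coordinate matters most to $F$. The following lemma will show that at least one of these alternatives can nearly always be decided.

**Lemma 3.** *Write points of $\mathbb R^{2r}$ as $p=(x,x')$ with $x,x'\in\mathbb R^r$. Let $f,g_1,\dots,g_r$ be nondecreasing Borel functions from $\mathbb R^{2r}$ to lexicographically ordered $\mathbb R^2$. Suppose that $f$ depends only on $x$ and is strictly increasing in $x_1$, and that $g_j$ does not depend on $x_j$. For $0<h\le1$, the points of any axis-parallel unit cube that satisfy*
$$g_j(p)\le f(p)\quad\text{and}\quad f(p-h\mathbf 1)\le g_j(p+h\mathbf 1)\qquad\text{for all }j\tag{2}$$
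*have volume $O_r(h^{1/(r+1)})$.*

*Proof.* Let $p$ be uniform in the cube $Q$, and let $\Phi(v)=\Pr(f(p)\le v)$. The level sets of $f$ are null. The $\ell$th moment of $\Phi(f(p))$ is the probability that the first of $\ell+1$ independent samples of $f(p)$ is the largest, which is $1/(\ell+1)$. Hence $\Phi(f(p))$ is uniform on $[0,1]$. Replace all the functions by their compositions with $\Phi$. They remain nondecreasing, and any point that satisfied (2) still does.

For any nondecreasing $u:\mathbb R^{2r}\to[0,1]$,
$$\mathbb E\,[u(p+h\mathbf 1)-u(p-h\mathbf 1)]\le\mathrm{vol}\big((Q+h\mathbf 1)\setminus(Q-h\mathbf 1)\big)\le4rh.$$
Let $N$ be a positive integer. By Markov's inequality, outside a set of volume $4r(r+1)hN$, each of our functions changes by at most $1/N$ between $p-h\mathbf 1$ and $p+h\mathbf 1$. At such points, (2) implies
$$f(p)-2/N\le g_j(p)\le f(p)\qquad\text{for all }j.\tag{3}$$

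Fix $x'$. For $i=1,\dots,N$, let $E_i$ be the set of $x$ with $(x,x')\in Q$ that satisfy (3) and have $f\in(\frac{i-1}N,\frac iN]$. Then $\mathrm{vol}(E_i)\le1/N$. Let $E_{ij}$ be the projection of $E_i$ that forgets $x_j$. Since $g_j$ does not depend on $x_j$ and lies in $(\frac{i-3}N,\frac iN]$ on $E_{ij}$, we have $\sum_i\mathrm{vol}(E_{ij})\le3$.

For $r\ge2$, the inequality of Loomis and Whitney (1949) states that $\mathrm{vol}(E_i)^{r-1}\le\prod_j\mathrm{vol}(E_{ij})$. Combining it with AM–GM gives
$$\sum_i\mathrm{vol}(E_i)\le N^{-1/r}\sum_i\mathrm{vol}(E_i)^{(r-1)/r}\le N^{-1/r}\sum_i\frac1r\sum_j\mathrm{vol}(E_{ij})\le3N^{-1/r}.$$
For $r=1$, the function $g_1$ is constant once $x'$ is fixed. At most three $E_i$ are then nonempty, and the same bound holds. Integrate over $x'$ and take $N=\lceil h^{-r/(r+1)}\rceil$. ∎

We can now analyze the algorithm.

**Theorem 3.** *For fixed $d$, Algorithm 1 returns only exact maximizers of $F(s(Z))$. With probability at least $1-\delta$, it halts within $(m\phi/\delta)^{O(d^3)}$ steps and evaluations of $F$.*

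*Proof.* For a tuple of anchors, let $I_0,R_0$ be the initial values of $I,R$, and let $\mathcal F=\{Z:I_0\subseteq Z\subseteq I_0\cup R_0\}$. Every nonempty $Z$ belongs to some such family: take $y_j$ to maximize $|w_{jy}|$ over $y\in Z$.

If step 5 discards a set $Z$ whose representative in the net is $Y$, then $G(s(Z))\le G(s(Y)+\eta\theta)<G(s(B))$. So an optimum of $\mathcal F$ is never discarded, which proves correctness. Moreover, after step 4,
$$G(s(B))\ge G(s(Z)-\eta\theta)\qquad\text{for every }Z\in\mathcal F.\tag{4}$$
For surviving sets this follows from the nets, and discarded sets are already worse than $B$.

Say that the algorithm *stalls* when it halves $\eta$. We show that a stall forces (2), and then bound its probability.

*A stall implies (2).* At a stall, let $J=\{j:\theta_j>0\}$ and $r=|J|$. Almost surely $r\ge1$. For $j\in J$, choose a *leader* $z_j\in R$ with $|w_{jz_j}|=\theta_j$. Leaders may coincide with one another, but none is an anchor. Thus
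$$b_j=w_{jy_j},\qquad t_j=w_{jz_j}\qquad(j\in J)$$
are $2r$ distinct coefficients, and $0<|t_j|\le|b_j|$. Let $T_j\le S_j$ be the powers of two with $|t_j|\in[T_j,2T_j)$ and $|b_j|\in[S_j,2S_j)$.

Let $Z^*$ be optimal in $\mathcal F$, let $\beta_j=\mathbf 1[z_j\in Z^*]$, and change variables to
$$x_j=\frac{b_j+\beta_jt_j}{T_j},\qquad x'_j=\frac{b_j+(1-\beta_j)t_j}{T_j}.$$
Consider $Z\in\mathcal F$ and $j\in J$. Apart from the other coefficients, $s_j(Z)$ equals $T_jx_j$ if $\mathbf 1[z_j\in Z]=\beta_j$, and $T_jx'_j$ otherwise. Holding those coefficients and $\mathcal F$ fixed, define functions of $p=(x,x')$ by
$$f(p)=\max\{G(s(Z)):Z\in\mathcal F,\ \mathbf 1[z_j\in Z]=\beta_j\text{ for all }j\in J\},$$
$$g_j(p)=\max\{G(s(Z)):Z\in\mathcal F,\ \mathbf 1[z_j\in Z]\ne\beta_j\}.$$
These satisfy the hypotheses of Lemma 3.

At the realized $p$, optimality of $Z^*$ gives $g_j(p)\le f(p)$. The pair $(z_j,1-\beta_j)$ failed the test in step 5, so some $Y$ in its net has $G(s(Y)+\eta\theta)\ge G(s(B))$. Shifting $p$ by $2\eta\mathbf 1$ shifts each $s_j(Z)$, $j\in J$, by $2\eta T_j\ge\eta\theta_j$. Together with (4), this gives (2) with $h=2\eta$.

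*Stalls are unlikely.* Let $K=\phi\log_2(2dm/\delta)$. With probability at least $1-\delta/2$, the magnitude of each nonzero coefficient lies in one of at most $K$ predetermined dyadic ranges. We take a union bound over the anchors, $J$, the leaders, $\beta$, and the scales $S_j,T_j$. There are $O(m^{2d}K^{2d})$ choices.

Fix one choice and condition on all coefficients except the $b_j$ and $t_j$. The set $R_0$ contains the leaders, and its other members are determined by comparing conditioned coefficients with the thresholds $|w_{jy_j}|$. So there are at most $(m+1)^d$ possibilities for $R_0$, and we take a union bound over these too. Now $f$ and the $g_j$ are fixed functions.

The pairs $(x_j,x'_j)$ are independent. On the region specified by $S_j$ and $T_j$, the density of the $j$th pair is at most
$$T_j^2\cdot\frac{\phi}{S_j}\cdot\frac{\phi}{T_j}=\frac{\phi^2T_j}{S_j}.$$
This region satisfies $|x_j-x'_j|<2$ and $|x_j|<4S_j/T_j$, so it is covered by $O(S_j/T_j)$ unit squares. Apply Lemma 3 to each product of these squares. The scale factors cancel, and the probability of lying in the region and satisfying (2) is $O(\phi^{2d}\eta^{1/(d+1)})$.

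Therefore, the probability of any stall at a given precision $\eta$ is at most
$$\delta/2+O\big(m^{3d}K^{2d}\phi^{2d}\eta^{1/(d+1)}\big).$$
This is at most $\delta$ for a power of two $\eta$ with $1/\eta=(m\phi/\delta)^{O(d^2)}$. If there is no stall at this precision, each tuple of anchors needs at most $m+\log_2(1/\eta)$ iterations, and every net has size $O(m^2/\eta)^d$. The runtime bound follows. ∎

### 5.1 DISAGREEMENT and PROMOTION

**Theorem 4.** *Fix $n$. DISAGREEMENT and PROMOTION can be solved in smoothed polynomial time under MNL, under NL with a bounded number of nests, and under the restricted CDM with fixed $k$. For PROMOTION, the restriction on pulls between alternatives is unnecessary.*

*Proof.* We write each objective as a maximum of polynomially many functions of $s(Z)$. Each function will be nondecreasing after some coordinates are negated, and negation preserves Definition 2. We then run Algorithm 1 on each function and return the best result. Throughout, we condition on the parameters that do not supply the randomness of the coefficients.

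For DISAGREEMENT, choosing a sign for every absolute value gives
$$D(Z)=\max_\lambda\sum_{a\in A}\sum_{x\in C}\lambda_{ax}P_a(x\mid Z),\qquad|\lambda_{ax}|\le n-1.\tag{5}$$

*NL and MNL.* Call a node *core* if its subtree contains an item of $C$. At a core internal node $v$, let $q_v$ be the probability of moving to a core child. Conditional on doing so, the probability $\pi_{v'}$ of each core child $v'$ does not depend on $Z$.

For each individual $a$, give each such $v$ its own block of coordinates. The coordinate $s_v$ sums $e^{u_a(z)}$ over the alternatives $z\in Z$ that are children of $v$. For each non-core nest $v'$ that is a child of $v$, the coordinate $s_{v'}$ sums $e^{u_a(z)}$ over the $z\in Z$ below $v'$. If $c_v$ is the total exp-utility of the core children, then
$$q_v=\frac{c_v}{c_v+\max(s_v,0)+\sum_{v'}e^{u_a(v')}\mathbf 1[s_{v'}>0]},$$
where the sum is over these non-core nests. This formula is defined for all $s$ and is nonincreasing in the block of $v$. There are boundedly many coordinates, and each $u_a(z)$ occurs in exactly one coefficient.

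For PROMOTION, consider $P_a(x^*\mid Z)/P_a(x\mid Z)$. The factors $q_v$ of common ancestors cancel. Every such ratio is therefore nondecreasing in $q_v$ when $v$ is an ancestor of $x^*$, and nonincreasing otherwise. The objective inherits this monotonicity.

For DISAGREEMENT, polynomially many $\lambda$ suffice in (5). To see this, fix $a,b$ and group the items of $C$ by their pair of parents in the two trees. Within a group, $P_a(x\mid Z)/P_b(x\mid Z)$ is proportional to $e^{u_a(x)-u_b(x)}$. The signs are thus determined by one of at most $k+1$ thresholds, and there are boundedly many groups.

Fix $\lambda$ and a sign $\tau_v$ for each core internal node. Set $V(x)=\lambda_{ax}$ at the core leaves of $a$'s tree. Working upward, and summing over core children, define
$$M_v=\sum_{v'}\pi_{v'}V(v'),\qquad V(v)=\begin{cases}\min(q_vM_v,\,M_v)&\text{if }\tau_v=+,\\ \min(q_vM_v,\,0)&\text{if }\tau_v=-.\end{cases}$$
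Both expressions are nondecreasing in $M_v$. For $q_v\in(0,1]$, the first is nondecreasing in $q_v$ and the second is nonincreasing. Both are at most $q_vM_v$, with equality when $\tau_v$ is the sign of $M_v$.

By induction, the sum of $V$ over the individuals' roots is monotone in the required sense and is at most the linear expression in (5). For each $Z$, equality holds for some $\tau$. Thus $D$ is the maximum of these functions.

*CDM.* Use the coordinates $s_{ax}=\sum_{z\in Z}p_a(z,x)$ for $x\in C$. The PROMOTION objective depends only on these, even in an unrestricted CDM. It is nondecreasing in each $s_{ax^*}$ and nonincreasing in the others.

For DISAGREEMENT in the restricted CDM, add the coordinates
$$s_{a0}=\sum_{z\in Z}\exp\Big(u_a(z)+\sum_{x\in C}p_a(x,z)\Big).$$
Let $E_{a0}=\max(s_{a0},0)$ and $\lambda_{a0}=0$. For $x\in C$, let $E_{ax}$ be the context-dependent exp-utility of $x$, which is a positive constant times $e^{s_{ax}}$. Individual $a$ contributes the weighted average
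$$M_a=\frac{\sum_{i\in C\cup\{0\}}\lambda_{ai}E_{ai}}{\sum_{i\in C\cup\{0\}}E_{ai}}$$
to (5).

Sort the $k+1$ numbers $\lambda_{ai}$ and choose consecutive entries $\alpha\le\alpha'$. Define $V_a=\min(M_a,\alpha')$ if $M_a\ge\alpha$, and $V_a=-n$ otherwise. Then $V_a\le M_a$, with equality when $M_a\in[\alpha,\alpha']$. Every nontrivial superlevel set of $V_a$ has the form
$$\Big\{\sum_i(\lambda_{ai}-c)E_{ai}\ge0\Big\}\qquad\text{for some }c\in[\alpha,\alpha'].$$
So $V_a$ is nondecreasing in the coordinates listed from $\alpha'$ upward and nonincreasing in the rest. Finally, $D$ is the maximum of $\sum_aV_a$ over the constantly many choices of $\lambda$ and of consecutive entries. ∎

## 6 Discussion

In the worst case, agreement and disagreement look like two versions of one problem. With noisy parameters, optimal disagreement becomes tractable, while optimal agreement stays hard under a standard cryptographic assumption. This separation concerns exact optima. Inverse-polynomial additive accuracy remains available for both objectives through Tomlinson and Benson's algorithms.

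Our results also bear on the ethics of choice set design. For a population described by a few logit types, NP-hardness is a fragile protection against manipulation, since inverse-polynomial noise removes it. That said, the exponent in Theorem 3 is large, and we make no claim that Algorithm 1 is practical.

Future work could reduce this exponent. Our algorithms also do not cover elimination-by-aspects, or DISAGREEMENT in a CDM whose alternatives pull on one another. The low-rank CDM, in which noise on embeddings produces correlated pulls, is a natural next case.
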